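# Monotone constraints and the complexity of submodular minimization on a given system of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular minimization is polynomial time solvable on monotone constraints, and hence on any feasible region that is a union of few monotone systems. We prove a converse that holds for each individual system of constraints. Let $Q$ be the number of value queries needed to minimize a submodular function on a given system with $n$ binary variables. We show that the feasible region is a union of at most $2^{\mathrm{polylog}(nQ)}$ monotone systems in each of three settings:

- arbitrary constraints on a bounded number of variables each;
- arbitrary union-closed, or arbitrary intersection-closed, constraints;
- arbitrary linear equations.

Any number of covering and packing constraints may be added in each setting. Solving a fixed list of closure problems is therefore optimal up to a quasi-polynomial, on every such system and against every randomized algorithm. With $s$ variables per constraint, this remains true against algorithms that need only a $(1+\frac1{2s})$-approximation. The converse fails for long inequalities with coefficients of both signs: we give a totally unimodular system on which submodular minimization is strongly polynomial, although its feasible region requires $2^{\Omega(\sqrt n)}$ monotone systems. No complexity assumptions are used.

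## 1 Introduction

We show that, for broad classes of constraints, a submodular minimization problem is easy only when its feasible region splits into few pieces described by monotone constraints. The statement applies to every single system in these classes, and determines its complexity up to a quasi-polynomial.

Let $V$ be a set of $n\ge2$ elements. A function $f$ on $2^V$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$. We identify sets with their characteristic vectors, so a system of constraints on binary variables defines a feasible family $\mathcal F\subseteq 2^V$. We assume throughout that $\mathcal F\neq\emptyset$. The problem is

$$
\text{(SM)}\qquad \min\ f(X)\quad\text{subject to}\quad X\in\mathcal F,
$$

where $f$ is nonnegative, submodular, and given by a value oracle.

An inequality on two variables is *monotone* if its coefficients have opposite signs. On binary variables, a *monotone system* amounts to closure constraints $x_i\le x_j$ and fixed variables. We compare two quantities.

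- The *query complexity* $Q(\mathcal F)$ is the least number of queries with which a randomized algorithm solves SM with probability at least $2/3$ for every $f$. The algorithm may be designed for this particular $\mathcal F$ and may use unlimited computation.
- The *cover number* $\lambda(\mathcal F)$ is the least number of monotone systems whose feasible families have union exactly $\mathcal F$.

Minimizing on each piece gives $Q\le\lambda\, n^{O(1)}$. Our subject is the reverse inequality.

### 1.1 Related research

Hochbaum [9] studied SM with two variables per inequality. She showed that monotone systems are solvable exactly, and gave $2$-approximations for wide classes of non-monotone systems. She also showed that total unimodularity does not make SM tractable, and concluded that monotonicity is the more relevant structure. This raises the question addressed here: is it the only relevant structure?

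The algorithm for monotone systems is submodular minimization over a ring family [8, 11, 16]. Other tractable families are known. They include odd sets [8], parity families [7], congruences modulo a fixed prime power [15], and the hierarchical families of Mizutani [14]. These results give sufficient conditions. They also show that a converse must restrict the constraints, since a ring family of odd sets has at most $2^{n/2}$ members.

Oracle lower bounds are known for cardinality constraints, vertex cover, edge cover, matchings, paths and trees [5, 12, 17]. Each is proved on instances constructed for the purpose. Dichotomies for minimum cost homomorphisms and conservative valued constraints [13, 18] classify constraint *languages*, again by their worst instances. These results do not determine the complexity of a given formula, network or system of equations. We know of no earlier result that does so for the classes treated here.

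### 1.2 Contributions here

Our main result is Theorem 1, stated in Section 3. The proof shows that a family with small query complexity has few minimal and few maximal members inside every monotone system. On constraints with few variables, it also admits few independent choices of how the constraints are satisfied. We turn these restrictions into a short list of monotone systems.

**Summary of contributions:**

1. The quantities $Q$ and $\lambda$ are quasi-polynomially equivalent for constraints on few variables, for union-closed and for intersection-closed constraints, and for linear equations. Arbitrary covering and packing constraints may be added (Theorem 1).
2. For $s$ variables per constraint we give an explicit, deterministic and exact algorithm. Given a feasibility test, its running time on each system is quasi-polynomial in the query complexity of $(1+\frac1{2s})$-*approximation* on that system (Theorem 2).
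3. The equivalence holds with polylogarithmically many variables per constraint, and fails beyond that range. It fails already for totally unimodular inequalities (Theorem 3).

## 2 Notations and preliminaries

We write $S+e$ for $S\cup\{e\}$, and $[A,B]$ for the *interval* $\{S:A\subseteq S\subseteq B\}$. Minimal and maximal refer to inclusion. The symbol $\log$ denotes the logarithm to base 2.

A *ring family* is a family closed under union and intersection. The ring families are exactly the feasible families of monotone systems. Given such a system, a submodular function can be minimized on it in strongly polynomial time, using only its values on feasible sets. The unique minimal minimizer can be found as well [8, 11, 16].

For a ring family $\mathcal R$ given by a monotone system, let $\pi_{\mathcal R}(S)$ be the number of constraints violated by $S$. This function is submodular. It is zero on $\mathcal R$ and at least one elsewhere.

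We name constraints by the families of sets that satisfy them.

- A constraint is *covering* if its family is closed under supersets, and *packing* if its family is closed under subsets.
- A constraint is *union-closed* or *intersection-closed* if its family is so. For example, $\sum a_ix_i\ge c$ is union-closed when at most one $a_i$ is negative, and intersection-closed when at most one $a_i$ is positive.
- A constraint is *$s$-sparse* if it involves at most $s$ variables. It need not be linear. We take $s\ge2$.

The *width* $w(\mathcal F)$ is the largest number of minimal members, or of maximal members, of $\mathcal F\cap\mathcal R$, over all ring families $\mathcal R$. Intersecting $\mathcal F$ with a ring family cannot increase its width.

Let $Q_\varepsilon(\mathcal F)\le Q(\mathcal F)$ be the randomized query complexity of finding a feasible set of value at most $1+\varepsilon$ times the optimum.

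Replacing every set by its complement preserves submodularity and the quantities $Q$, $Q_\varepsilon$, $\lambda$ and $w$. We refer to this as *complementation*.

## 3 The characterization and the systems it covers

**Theorem 1.** *Let $\mathcal F$ be defined by any number of covering and packing constraints, together with any number of further constraints from one row of Table 1. Put $\bar Q=Q(\mathcal F)+2$. Then $Q(\mathcal F)\le\lambda(\mathcal F)\,n^{O(1)}$, and $\lambda=\lambda(\mathcal F)$ satisfies the bound in that row.*

| | Further constraints | Examples | Bound |
|---|---|---|---|
| (a) | monotone | two variables per inequality; hitting set | $\lambda\le\frac94\bar Q^2$ |
| (b) | $s$-sparse | $s$-SAT; $s$ variables per inequality | $\log\lambda=O(s^7\log^2 n\,\log\bar Q)$ |
| (c) | $s$-sparse ones with union-closed ones, or $s$-sparse ones with intersection-closed ones | dual Horn or Horn clauses of any length | $\log\lambda=O(s^7\log^2(n\bar Q)\log\bar Q)$ |
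| (d) | linear equations with real coefficients | flows; perfect matchings; set partitioning | $\log\lambda=O(\log(n\bar Q)\log\bar Q)$ |

*Table 1. The systems covered by Theorem 1. All implied constants are absolute.*

Consider any class of such systems with $s$ polylogarithmic in $n$. By Theorem 1, SM has quasi-polynomial query complexity on the class if and only if its feasible families are unions of quasi-polynomially many ring families. The upper bound comes from a deterministic algorithm whose list of subproblems does not depend on $f$.

For sparse systems the list can be constructed explicitly, and the conclusion is stronger.

**Theorem 2.** *Let $\mathcal F$ be given by clauses of at most $s$ literals, and put $\varepsilon=1/(2s)$. There is a single deterministic algorithm that solves SM exactly using*

$$
(Q_\varepsilon(\mathcal F)+2)^{O(s^7\log^2n)}
$$

*arithmetic operations, value queries, and feasibility tests of the system with some variables fixed.*

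The feasibility tests take polynomial time for Horn systems, equations modulo 2, and totally unimodular systems, among others.

These results extend to multi-sets with multiplicities at most $U$, using the binary variables for the conditions $x_i\ge p$ [9, 10]. A constraint on $s$ integer variables becomes a set of $2s$-sparse constraints, one for each forbidden tuple. An inequality on two variables becomes covering, packing and closure constraints. Rows (b) and (a), respectively, then apply with at most $nU$ variables.

## 4 Two lower bounds

### 4.1 Many minimal members

The first lemma makes all minimal members tie under a strictly submodular function. The exponential rescaling it uses is familiar from utility theory; see Chambers and Echenique [3].

**Lemma 1.** *Every family satisfies $w(\mathcal F)\le\frac32(Q(\mathcal F)+1)$.*

**Proof:** By complementation it suffices to bound the set $\mathcal M$ of minimal members of $\mathcal F\cap\mathcal R$, for a ring family $\mathcal R$. Define

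$$
\rho(S)=\begin{cases}
0&\text{if }S\in\mathcal M,\\
|S|&\text{if $S$ properly contains a member of }\mathcal M,\\
|S|-n-1&\text{otherwise.}
\end{cases}
$$

This integer function is strictly increasing under inclusion. Put $g(S)=-3^{\,n-\rho(S)}$, so that $-3^{2n+1}\le g\le-1$. For distinct $u,v\notin S$, both $g(S+u)$ and $g(S+v)$ are at least $g(S)/3$. Hence

$$
g(S+u)+g(S+v)-g(S)-g(S+u+v)\ \ge\ -g(S)/3+1\ >\ 1 .
$$

Thus $g$ is submodular, and remains so when any one value is lowered by 1.

Let $f_0=g+3^{2n+1}(1+\pi_{\mathcal R})$. Its minimizers on $\mathcal F$ are exactly the members of $\mathcal M$. For $M\in\mathcal M$, obtain $f_M$ from $f_0$ by lowering the value at $M$ by 1. Then $f_M$ is nonnegative and submodular, and $M$ is its unique minimizer on $\mathcal F$.

Fix the random bits of an algorithm. On $f_0$ it queries or outputs at most $Q+1$ sets, and it fails on $f_M$ whenever $M$ is not among them. Averaging over $M$ and over the random bits gives $2/3\le(Q+1)/|\mathcal M|$. ∎

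### 4.2 Many avoidable transversals

The second lemma uses truncated functions with a hidden random set, following [5, 6, 17].

**Lemma 2.** *Let $\varepsilon=1/(2s)$ and $K=\frac32(Q_\varepsilon(\mathcal F)+1)$. Let $\mathcal R$ be an interval, let $r\ge1$, and let $E_j$, $j\in J$, be nonempty sets of size at most $s$. Choose $e_j\in E_j$ uniformly and independently.*

1. *Suppose every member of $\mathcal F\cap\mathcal R$ meets at least $r$ of the sets $E_j$. Then the probability that some member of $\mathcal F\cap\mathcal R$ avoids all the $e_j$ is at most $K\exp(-r/(24s))$.*
2. *Suppose every member of $\mathcal F\cap\mathcal R$ fails to contain at least $r$ of the sets $E_j$. Then the same bound holds for the probability that some member of $\mathcal F\cap\mathcal R$ contains all the $e_j$.*

**Proof:** The second part follows from the first by complementation. Let $p$ be the probability in the first part. Put $t=r/s$, $\beta=(1-\varepsilon)t$, and

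$$
u(S)=\sum_{j\in J}\frac{|S\cap E_j|}{|E_j|},\qquad h_e(S)=|\{j:e_j\in S\}|.
$$

Define

$$
f_0=\min\{u,t\}+t\pi_{\mathcal R},\qquad f_e=\min\{u,\ t,\ \beta+h_e/s\}+t\pi_{\mathcal R}.
$$

The modular function $u-h_e/s$ has nonnegative coefficients. Therefore

$$
\min\{u,\beta+h_e/s\}=h_e/s+\min\{u-h_e/s,\beta\}
$$

is nondecreasing and submodular, and so is its truncation at $t$. It follows that $f_0$ and $f_e$ are nonnegative and submodular.

Fix a set $S$. If $f_e(S)\ne f_0(S)$, then

$$
u(S)>\beta\ge 3t/4\qquad\text{and}\qquad h_e(S)<s(t-\beta)=t/2<\tfrac23u(S).
$$

The variable $h_e(S)$ is a sum of independent Bernoulli variables and has mean $u(S)$. The Chernoff bound gives

$$
\Pr[f_e(S)\neq f_0(S)]\le\exp(-t/24).\tag{1}
$$

We have $f_0\ge t$ on $\mathcal F$. If some member of $\mathcal F\cap\mathcal R$ avoids all the $e_j$, then the optimum of $f_e$ is at most $\beta$. A successful algorithm then outputs a feasible set of value at most $(1+\varepsilon)\beta<t$.

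Fix random bits for which these two events, avoidance and success, occur together with probability at least $2p/3$ over $e$. On $f_0$ the algorithm queries or outputs at most $Q_\varepsilon+1$ sets. When both events occur, $f_e$ must differ from $f_0$ on one of these sets. By (1), $2p/3\le(Q_\varepsilon+1)\exp(-t/24)$. ∎

## 5 Covering the feasible sets by monotone systems

### 5.1 A selection lemma

Let $\mathcal C$ be a nonempty finite set of objects. Suppose there are $m$ coordinates, and coordinate $j$ has a set $C_j$ of at most $q$ choices. Each object *rejects* a proper subset of each $C_j$. An object *accepts* a vector $c\in\prod_j C_j$ if it rejects no entry of $c$.

A set $J$ of coordinates is *shattered* by $\mathcal D\subseteq\mathcal C$ if, for every $c\in\prod_{j\in J}C_j$, some object of $\mathcal D$ rejects all entries of $c$. In particular, the empty set is shattered exactly when $\mathcal D\ne\emptyset$.

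For $q=2$ the next lemma is the disambiguation bound of Alon, Hanneke, Holzman and Moran [1]. We adapt their potential argument to larger $q$. Related bounds for list learning appear in [4].

**Lemma 3.** *Suppose $\mathcal C$ shatters no set of more than $\sigma$ coordinates. Then there is a list of at most $(mq+1)^{q\sigma\ln(m+1)}$ vectors such that every object accepts one of them.*

**Proof:** Let $\Phi_j(\mathcal D)$ be the number of subsets of $\{j,\dots,m\}$ shattered by $\mathcal D$. For $c\in C_j$, let $\mathcal D_c$ consist of the objects of $\mathcal D$ that reject $c$. We claim that

$$
\sum_{c\in C_j}\Phi_{j+1}(\mathcal D_c)\le(|C_j|-1)\,\Phi_j(\mathcal D).\tag{2}
$$

If $|C_j|=1$, the left side is zero. Otherwise, consider $J\subseteq\{j+1,\dots,m\}$. If some $\mathcal D_c$ shatters $J$, then so does $\mathcal D$. If every $\mathcal D_c$ shatters $J$, then $\mathcal D$ also shatters $J+j$. Since $|C_j|\le2(|C_j|-1)$, summing over $J$ proves (2).

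By (2), there is a choice $c^*\in C_j$ with $\Phi_{j+1}(\mathcal D_{c^*})\le(1-1/q)\Phi_j(\mathcal D)$.

We build a tree that assigns the coordinates in order, starting with $\mathcal D=\mathcal C$. A node at coordinate $j$ has the following children.

- One *regular* child sets $c_j=c^*$ and keeps $\mathcal D$.
- If $\mathcal D_{c^*}\ne\emptyset$, there is an *exceptional* child for each $c\ne c^*$. It sets $c_j=c$ and replaces $\mathcal D$ by $\mathcal D_{c^*}$.

The list consists of the vectors at the leaves. An object follows the regular child unless it rejects $c^*$. In that case it follows an exceptional child whose choice it does not reject. The object always remains in $\mathcal D$, and reaches a vector that it accepts.

Along any path the potential starts at no more than $(m+1)^\sigma$, never increases, and stays at least 1. Each exceptional step multiplies it by at most $1-1/q$. A path therefore has at most $q\sigma\ln(m+1)$ exceptional steps. Their positions and choices determine the leaf. ∎

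### 5.2 Sparse constraints

Any collection of $s$-sparse constraints is equivalent to $m\le(2n+1)^s$ clauses of at most $s$ literals. Write clause $j$ as

$$
B_j\subseteq X\ \Longrightarrow\ A_j\cap X\ne\emptyset .
$$

Append two variables fixed at 1 and at 0. This changes neither $\lambda$ nor the query complexities. Use the first in place of an empty $B_j$, and the second in place of an empty $A_j$. Then $1\le|A_j|,|B_j|\le s$.

Let $\mathcal F$ be any family whose members satisfy these clauses. It may be subject to other constraints too. We apply the terminology of Section 5.1 with $\mathcal C=\mathcal F$ and $C_j=B_j\times A_j$. The choice $(b,a)$ stands for the monotone constraint $x_b\le x_a$, and a set rejects the choice if it violates that constraint.

Every such constraint implies clause $j$. Conversely, every set satisfying clause $j$ satisfies at least one of them, so it rejects a proper subset of $C_j$.

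A set that rejects a choice may be far from violating the clause, so shattering does not directly give a hard instance. The next proof uses Lemma 2 twice. The first use produces feasible sets that contain almost all the $B_j$. The second shows that too many of these sets differ on the $A_j$.

**Lemma 4.** *For $\varepsilon=1/(2s)$, every shattered set of clauses has size $O(s^2\log s\,\log(Q_\varepsilon(\mathcal F)+2))$.*

**Proof:** Let $J$ be shattered and put $\sigma=|J|$. With $K$ as in Lemma 2, let $r=\lfloor24s\ln K\rfloor+1$. Then $K\exp(-r/(24s))<1$. We may assume $\sigma>r$.

Fix $a\in\prod_{j\in J}A_j$, and let $\mathcal R_a$ be the interval of sets avoiding all the $a_j$. Since $J$ is shattered, for *every* $b\in\prod_{j\in J}B_j$ some member of $\mathcal F\cap\mathcal R_a$ contains all the $b_j$. The probability in Lemma 2(2), with $E_j=B_j$, is thus 1. Its hypothesis must therefore fail. So some $Y_a\in\mathcal F\cap\mathcal R_a$ contains $B_j$ for all but fewer than $r$ indices $j\in J$. Choose $J_a\subseteq J$ of size $\sigma-r$ such that $B_j\subseteq Y_a$ for all $j\in J_a$.

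Now let $a$ be uniformly random. Some set $J'$ equals $J_a$ with probability at least $1/\binom\sigma r$. Put $\mathcal R=[\bigcup_{j\in J'}B_j,V]$. By the clauses, every member of $\mathcal F\cap\mathcal R$ meets $A_j$ for all $j\in J'$. When $J_a=J'$, the set $Y_a$ belongs to $\mathcal F\cap\mathcal R$ and avoids all the $a_j$. Lemma 2(1) gives

$$
\binom\sigma r^{-1}\le K\exp\left(-\frac{\sigma-r}{24s}\right).
$$

Put $x=\sigma/r$. Using $\ln\binom\sigma r\le r(1+\ln x)$ and $24s\ln K<r$, we obtain $x\le2+24s(1+\ln x)$. Hence $x=O(s\log s)$, and the lemma follows. ∎

**Lemma 5.** *The family $\mathcal F$ is contained in a union of $(Q_\varepsilon(\mathcal F)+2)^{O(s^7\log^2n)}$ ring families, all of whose members satisfy the clauses.*

**Proof:** Apply Lemma 3 with $q=s^2$, with $\log(m+1)=O(s\log n)$, and with $\sigma$ from Lemma 4. Each vector in the list is a monotone system that implies all the clauses. ∎

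**Proof of Theorem 2:** Construct the tree of Lemma 3, minimize $f$ on the monotone system at each leaf, and return the best set. The clauses are the only constraints, so these systems have union exactly $\mathcal F$.

Let $\sigma$ be the largest size of a shattered set. Each family $\mathcal D$ in the tree is $\mathcal F$ with some variables fixed. Whether $\mathcal D$ shatters $J$ is therefore decided by at most $q^{|J|}$ feasibility tests. Subsets of shattered sets are shattered, so the shattered sets can be listed in order of size, without knowing $\sigma$, using at most $((m+1)q)^{\sigma+1}$ tests. This evaluates the potentials. The bounds of Lemmas 3 and 4 now give the stated running time. ∎

### 5.3 Union-closed constraints

The next lemma does not depend on how the family is described.

**Lemma 6.** *Let $\mathcal G$ be union-closed or intersection-closed, of width at most $w$, where $w\ge2$. Then $\log\lambda(\mathcal G)=O(\log w\,\log^2(nw))$.*

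**Proof:** By complementation, assume that $\mathcal G$ is union-closed. A *generator* is a minimal member of $\mathcal G$, or a minimal member of $\mathcal G\cap[\{e\},V]$ for some $e$. There are at most $(n+1)w$ generators.

For members $A\subseteq X$ of $\mathcal G$ and $e\in X$, call the minimal members of $\mathcal G\cap[A+e,X]$ the *options of $e$ at $A$*. Their number $o_e(A)$ lies between 1 and $w$. Say that $A$ *resolves* $X$ if $o_e(A)=1$ for all $e\in X$.

*Step 1: every $X\in\mathcal G$ is resolved by a union of $O(\log w\,\log(nw))$ generators.*

Start with a minimal member $A\subseteq X$, and put $\Psi(A)=\sum_{e\in X}(o_e(A)-1)\le nw$. Let $k=\lfloor8\ln(2w)\rfloor+1$. It suffices to show that when $\Psi(A)>0$, adding $k-1$ suitable generators contained in $X$ multiplies $\Psi$ by at most $15/16$.

Union-closure gives two facts. Every option at $A$ is the union of $A$ with a generator. Also, if $A'\in\mathcal G\cap[A,X]$, then every option of $e$ at $A'$ has the form $A'\cup O$ for an option $O$ of $e$ at $A$.

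Let $P$ be the set of pairs $(e,O)$ such that $o_e(A)\ge2$ and $O$ is an option of $e$ at $A$. Then $|P|\ge\Psi(A)$. Draw $k$ independent uniform pairs $(e_i,O_i)$ from $P$, and put $W=\bigcup_iO_i\in\mathcal G$. Call $i$ *isolated* if $O_i$ is the only option of $e_i$ at $A$ contained in $W$.

Condition on $e_1,\dots,e_k$. The set $W$ contains one of the at most $w$ minimal members $M$ of $\mathcal G\cap[A\cup\{e_1,\dots,e_k\},X]$. For each such $M$ and each $i$, fix an option $O_i^M\subseteq M$ of $e_i$. If $M\subseteq W$ and $i$ is isolated, then $O_i=O_i^M$.

For fixed $M$, the events $O_i=O_i^M$ are independent and each has probability at most $1/2$. By Hoeffding's inequality and a union bound over $M$, at least $3k/4$ indices are isolated with probability at most $w\exp(-k/8)<1/2$.

The expected number of non-isolated indices thus exceeds $k/8$. By symmetry, index $k$ is non-isolated with probability greater than $1/8$. Fix the first $k-1$ pairs so that this still holds, and put $A'=O_1\cup\dots\cup O_{k-1}$.

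Call an option $O$ of $e$ at $A$ *redundant* if $A'\cup O$ contains another option of $e$ at $A$. Let $d_e$ be the number of redundant options of $e$. By the choice of $A'$, we have $\sum_ed_e>|P|/8$.

Suppose $A'\cup O$ is an option of $e$ at $A'$ and contains an option $O'\ne O$ of $e$ at $A$. Minimality gives $A'\cup O'=A'\cup O$, so $O'$ is redundant too. Hence an option at $A'$ that arises from a redundant option arises from at least two of them. Therefore $o_e(A')\le o_e(A)-d_e/2$. Summing over $e$ gives $\Psi(A')\le\frac{15}{16}\Psi(A)$.

*Step 2: for fixed $A$, the members resolved by $A$ are covered by $2^{O(\log w\,\log^2(nw))}$ ring subfamilies of $\mathcal G$.*

Let $\mathcal C$ be the set of these members, and assume it is nonempty. For each $e$, name the minimal members of $\mathcal G\cap[A+e,V]$ by distinct strings of $\ell=\lceil\log w\rceil$ bits. If $X\in\mathcal C$ and $e\in X$, exactly one of these sets is contained in $X$. Call its name the *label* of $e$ in $X$.

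Use the $n\ell$ coordinates $(e,i)$, each with choices $\{0,1\}$. If $e\in X$, then $X$ rejects the value that differs from bit $i$ of the label of $e$. If $e\notin X$, it rejects nothing at $(e,i)$.

Suppose $J$ is shattered, and let $E$ be the set of elements occurring in $J$. Then $2^{|J|}$ members of $\mathcal C$ contain $E$ and have pairwise different labelings of $E$. Each contains a minimal member of $\mathcal G\cap[A\cup E,V]$. That minimal member contains a named set for each $e\in E$, and so determines the labeling. It follows that $2^{|J|}\le w$.

Apply Lemma 3 with $m=n\ell$, $q=2$ and $\sigma\le\log w$. Each vector in the list assigns a string to each $e$. Associate with the vector the following monotone system on a set $S$.

- Require $A\subseteq S$.
- If the string of $e$ names a set $G_e$, require that $e\in S$ imply $G_e\subseteq S$.
- If the string of $e$ names no set, require $e\notin S$.

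Every solution satisfies $S=A\cup\bigcup_{e\in S}G_e$, and so belongs to $\mathcal G$. Every $X\in\mathcal C$ solves the system of a vector that it accepts. This proves Step 2.

By Step 1, only $2^{O(\log w\,\log^2(nw))}$ sets $A$ are needed, and the lemma follows. ∎

### 5.4 Linear equations

We use the following form of a theorem of Balas and Yu [2], and include a short proof.

**Lemma 7.** *A graph on $N\ge1$ vertices with no induced matching of $k+1$ edges has at most $N^{2k}$ maximal independent sets.*

**Proof:** We use induction on $k$. A graph without edges has one maximal independent set. Otherwise, let $I$ be a maximal independent set. Choose $u\notin I$ whose set of neighbors in $I$ is minimal, and let $v$ be one of those neighbors. Delete $u$, $v$ and all their neighbors to obtain a graph $H'$, and let $I'$ be the part of $I$ that remains.

By the choice of $u$, a vertex outside $I$ with no neighbor in $I'$ is adjacent to $v$. Hence $I'$ is a maximal independent set of $H'$, and $I$ is the set of vertices with no neighbor in $I'+v$. The graph $H'$ has no induced matching of $k$ edges. There are at most $N^2$ choices of $(u,v)$, and the bound follows. ∎

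**Lemma 8.** *Let $\mathcal G$ be the set of solutions of a system of linear equations within an interval $[X_0,X_1]$, with $X_0\in\mathcal G$. If $\mathcal G$ has width at most $w$, then $\lambda(\mathcal G)\le(nw)^{4\log w}$.*

**Proof:** For $T\subseteq X_1\setminus X_0$, let $a(T)$ be the sum of the columns indexed by $T$. Then $X_0\cup T\in\mathcal G$ exactly when $a(T)=0$. Call a minimal nonempty set $T$ with $a(T)=0$ a *block*. If $T$ is a block and $e\in T$, then $X_0\cup T$ is a minimal member of $\mathcal G\cap[X_0+e,X_1]$. So there are at most $nw$ blocks. If there are none, then $\mathcal G=\{X_0\}$ and we are done.

Let $H$ be the graph on the blocks in which intersecting blocks are adjacent. Every $T$ with $a(T)=0$ is a disjoint union of blocks. For a maximal independent set $I$ of $H$, the sets obtained by adding blocks of $I$ to $X_0$ form a ring subfamily of $\mathcal G$. These subfamilies cover $\mathcal G$. By Lemma 7, it remains to show that an induced matching of $H$ has at most $2\log w$ edges.

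Let $(D_i,D_i')$, $i=1,\dots,k$, be an induced matching. The sets $D_i\cup D_i'$ are pairwise disjoint. Put $P_i=D_i\setminus D_i'$ and $P_i'=D_i'\setminus D_i$. These are nonempty proper subsets of blocks, so

$$
a(P_i)=a(P_i')=-a(D_i\cap D_i')\ne0 .
$$

Choose a vector $y$ orthogonal to none of the $a(P_i)$. After changing its sign if necessary, $y\cdot a(P_i)>0$ on a set $J$ of at least $k/2$ indices.

Let $\mathcal R$ consist of the sets obtained from $X_0\cup\bigcup_{i\in J}(D_i\cap D_i')$ by adding any of the sets $P_i$ and $P_i'$, $i\in J$. This is a ring family. The function $y\cdot a(S\setminus X_0)$ is strictly increasing on $\mathcal R$ and is zero on $\mathcal G$. Hence every member of $\mathcal G\cap\mathcal R$ is minimal. Adding exactly one of $P_i,P_i'$ for each $i\in J$ gives $2^{|J|}$ such members. Therefore $2^{k/2}\le w$. ∎

### 5.5 Proof of the characterization

**Proof of Theorem 1:** The bound $Q\le\lambda n^{O(1)}$ follows by minimizing on each ring family of a cover.

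For the converse, let $w=\frac32\bar Q$. By Lemma 1 this bounds the width of $\mathcal F$, and of its intersection with any ring family.

Every feasible set lies in an interval $[X_0,X_1]$ between a minimal and a maximal member of $\mathcal F$. There are at most $w^2$ such intervals. Every set in such an interval satisfies all the covering and packing constraints. It remains to handle the further constraints within each interval.

(a) The feasible sets in the interval form a ring family.

(b) Intersect the interval with each ring family of Lemma 5. The resulting ring families consist of feasible sets, and they cover the feasible sets of the interval.

(c) Form the same intersections. Within each of them only the union-closed constraints, or only the intersection-closed constraints, remain. Apply Lemma 6 to its feasible sets.

(d) Apply Lemma 8 to the interval.

Multiplying the numbers of pieces, and using $Q_\varepsilon\le Q$, gives the bounds in Table 1. ∎

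## 6 Submodular minimization over totally unimodular constraints

Theorem 1 covers totally unimodular systems of equations, of covering and packing inequalities, and of sparse inequalities. We now show that it cannot cover all totally unimodular systems.

For $N\ge4$, take $n=\binom N2$ binary variables $x_{ij}$, $1\le i<j\le N$, subject to

$$
\sum_{h<v}x_{hv}+\sum_{j>v}(1-x_{vj})\ge1\qquad\text{for }v=1,\dots,N.\tag{3}
$$

The constraint matrix is the node-arc incidence matrix of a transitive tournament, so it is totally unimodular. Let $I_v$ and $O_v$ be the sets of arcs entering and leaving $v$. A set $S$ violates constraint $v$ exactly when $O_v\subseteq S$ and $I_v\cap S=\emptyset$.

**Theorem 3.** *On the system (3), SM is solvable by $n^2$ submodular minimizations over intervals. The cover number of the system is at least $\frac12(4/3)^{N/3}$.*

**Proof:** For an arc $e$ entering $i$ and an arc $e'$ leaving $l$, put

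$$
A=O_i+e,\qquad B=V\setminus(I_l+e').
$$

For each pair $(e,e')$ with $A\subseteq B$, compute the minimal minimizer of $f$ on $[A,B]$. Return the best feasible set among the results. The analysis uses the uncrossing step of [7, 15].

Let $X$ be optimal. Let $i$ be the least node with $O_i\subseteq X$; it exists because $O_N=\emptyset$. By feasibility there is an arc $e\in I_i\cap X$. For the corresponding $A$, every $S\in[A,X]$ is feasible:

- for $v<i$, we have $O_v\not\subseteq S$;
- for $v=i$, the arc $e$ lies in $I_v\cap S$;
- for $v>i$, the arc $(i,v)$ lies in $I_v\cap S$.

Symmetrically, let $l$ be the greatest node with $I_l\cap X=\emptyset$, and choose $e'\in O_l\setminus X$. For the corresponding $B$, every set in $[X,B]$ is feasible.

Let $Z$ be the minimal minimizer on $[A,B]$. The set $X\cup Z$ is feasible, so $f(X\cup Z)\ge f(X)$. Submodularity gives $f(X\cap Z)\le f(Z)$, and minimality then gives $Z\subseteq X$. Thus $Z\in[A,X]$ is feasible, and $f(Z)\le f(X)$. The algorithm is correct.

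For the cover number, let $\mathcal R$ be a nonempty ring family of feasible sets. We claim that for each $v$, some constraint $x_b\le x_a$ with $b\in O_v$ and $a\in I_v$ holds throughout $\mathcal R$. As in Section 5.2, an empty $O_v$ or $I_v$ is replaced by the constant 1 or 0, respectively. If the claim fails, choose $S_{ba}\in\mathcal R$ violating $x_b\le x_a$ for each pair. Then $\bigcup_b\bigcap_aS_{ba}$ belongs to $\mathcal R$ and violates constraint $v$, a contradiction.

Choose one such monotone constraint for each node. Each uses at most two arcs, both incident to that node, and so shares a variable with at most two of the others. At least $N/3$ of them therefore have pairwise disjoint variables. This gives $|\mathcal R|\le2^n(3/4)^{N/3}$. The system (3) has at least $2^n(1-N2^{1-N})\ge2^{n-1}$ solutions, and the bound follows. ∎

Each constraint of (3) involves $s=N-1$ variables. Adding unconstrained variables preserves the algorithm and does not decrease the cover number. We thus obtain $s$-sparse systems with polynomial query complexity and $\log\lambda=\Omega(s)$, for every $3\le s\le\sqrt n$. The quasi-polynomial equivalence for all $s$-sparse systems therefore holds exactly when $s$ is polylogarithmic in $n$.

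## 7 Conclusions

For sparse constraints, for union-closed or intersection-closed constraints, and for linear equations, the number of monotone systems needed to describe the feasible region determines the query complexity of submodular minimization up to a quasi-polynomial. This holds for each system separately. On sparse systems, accepting a $(1+\frac1{2s})$-approximation saves at most a quasi-polynomial.

Three questions remain open.

1. The equivalence is polynomial in row (a) of Table 1. We do not know whether it is polynomial in the other rows for fixed $s$.
2. Our proof does not handle systems that combine long equations with arbitrary sparse constraints.
3. Theorem 3 shows that general linear inequalities require a different invariant. Its proof suggests one: the least number of ring families such that every feasible $X$ belongs to one whose members comparable with $X$ are all feasible.
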